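# Exact order of the leaked information in privacy amplification against quantum side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study privacy amplification for a finite-dimensional i.i.d. classical-quantum source, at a fixed positive key rate below the conditional entropy. For the $L_1$ distinguishability criterion and the modified mutual information criterion, we determine the leaked information of four-wise independent hashing up to a constant factor. The upper bounds hold for all universal$_2$ ensembles and, with an explicit power of $\varepsilon$, for all surjective $\varepsilon$-almost dual universal$_2$ ensembles. Above the respective critical rates we prove three stronger converses. For the modified mutual information, no hash function improves on universal$_2$ hashing by more than a constant factor. The same holds for the $L_1$ criterion when the source is singular, as is every source generated by a Pauli channel. Finally, when the conditional states are linearly independent, every universal$_2$ ensemble has exactly Dupuis's exponent.

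## I. Introduction

### A. Overview

Privacy amplification turns a variable $A$, correlated with a quantum system $E$, into a shorter and almost secret key. Hayashi [1] bounded the leaked information under two criteria, the $L_1$ distinguishability $d_1'$ and the modified mutual information $I'$. His bounds cover universal$_2$ and $\varepsilon$-almost dual universal$_2$ hashing. For $n$ copies of a source, each bound is a decreasing exponential times a polynomially growing factor.

Both exponents have since been improved, to the quantities $e_d(R)$ and $e_I(R)$ in (5) below. For $I'$, the exponent $e_I$ is due to Hayashi [2]. Li, Yao and Hayashi [3] proved it optimal above a critical rate, and Cheng et al. [4] removed the growing factor.

For $d_1'$, Dupuis [5] obtained $e_d$ with a constant prefactor, and Regula and Tomamichel [6] sharpened the single-shot bound. Regula and Cheng [7] showed that the latter bound is tight up to a constant under a four-wise collision condition. They deduced that $e_d$ is the exact exponent of such ensembles. Cheng, Gao, Li and Qiu [8] proved the same for independent random binning.

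Two questions remain. The first is the true order of the leaked information. The characterization in [7] is an optimization over $n$-copy operators, and to our knowledge only its exponent has been evaluated.

The second is whether other hash functions do better than $e_d$. The converses of [7], [8] do not cover linear ensembles such as Toeplitz matrices, or functions designed for the source. Tightness under mild universality assumptions was raised as a question in [6]. Some restriction is necessary: source-dependent functions can beat $e_d$ when there is no side information [9], and [8] gives a strongly universal$_2$ ensemble that beats random binning.

### B. Main results

We answer the first question for every finite-dimensional source and every fixed rate $0<R<H(A|E)$ (Theorems 11 and 13). Table I lists the orders.

In the table, $R_d$ and $R_I$ are the critical rates, and $\lambda$ and $s$ are the optimal parameters in (5). We put $\kappa=0$ if the source commutes with the reference state on $E$, and $\kappa=1$ otherwise. The reference state is the Rényi optimizer for $d_1'$, and $\rho_E$ for $I'$. Singularity is defined in Section II.

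**Table I. Summary of the orders. Every universal$_2$ ensemble satisfies the upper bounds.**

| Criterion | Case | Order | The lower bound holds for |
|---|---|---|---|
| $d_1'$ | $R\le R_d$ | $n^{-\kappa/4}e^{-ne_d(R)}$ | four-wise independent ensembles |
| $d_1'$ | $R>R_d$, non-singular | $n^{-(1-\lambda+\kappa\lambda)/2}e^{-ne_d(R)}$ | four-wise independent ensembles |
| $d_1'$ | $R>R_d$, singular | $n^{-(1+\kappa\lambda)/2}e^{-ne_d(R)}$ | every function |
| $I'$ | $R\le R_I$ | $n^{-\kappa/2}e^{-ne_I(R)}$ | four-wise independent ensembles |
| $I'$ | $R>R_I$ | $n^{-(1+\kappa s)/2}e^{-ne_I(R)}$ | every function |

### C. Converses beyond four-wise independence

Two of our results address the second question for $R>R_d$. They go beyond [7], [8] already at the level of exponents.

- For singular sources, $e_d(R)$ is the optimal exponent over all hash functions (Theorem 12). This covers every generalized Pauli channel (Corollary 15).
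- If the conditional states of $E$ are linearly independent, every universal$_2$ ensemble has exponent exactly $e_d(R)$. So does every surjective $\varepsilon$-almost dual universal$_2$ ensemble with polynomial $\varepsilon$ (Theorem 14).

### D. Relation with earlier methods

For classical soft covering with random codes, Yassaee [10] found the exact order, with a singular and a non-singular case as in channel coding [11]. Our orders for $\kappa=0$ correspond to his.

Smoothing by operators that need not be positive comes from [6]. The $L_1$ part of Lemma 6 is a version of the converse in [7], and like it uses the truncation method of Haagerup and Musat [12]. Lemma 5 follows the pinching approach of [3]. The analytic family in Theorem 14 is of the kind used for the upper bound in [5].

The main new steps are the Fourier estimates in Lemmas 7 and 8, the rank bound in Theorem 12, and the use of the maximum principle to turn the interpolation bound into a converse.

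### E. Organization

Sections II and III introduce the information quantities and the hash ensembles. Section IV gives single-shot bounds, and Section V gives estimates for tensor powers. Section VI proves the main theorems. Section VII treats Pauli channels. Three technical proofs are placed in the appendices.

## II. Preparation

### A. Criteria for secret random numbers

A c-q operator has the form $X=\sum_{a\in\mathcal A}|a\rangle\langle a|\otimes X_a$, with $\mathcal A$ finite and $E$ finite-dimensional. The source is a c-q state $\rho$ with blocks $\rho_a$. We restrict $E$ so that $\rho_E=\sum_a\rho_a>0$.

An operator $Y$ on $E$ is identified with $I\otimes Y$ when it multiplies a c-q operator. Powers and logarithms are taken on the support. The symbol $\{X\ge\theta\}$ denotes a spectral projection.

For $f:\mathcal A\to\{1,\dots,M\}$ with $M\ge2$, put
$$\Lambda_fX=\sum_b|b\rangle\langle b|\otimes\sum_a\Big(1[f(a)=b]-\frac1M\Big)X_a .\tag{1}$$
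Then $\|\Lambda_fX\|_1\le2\|X\|_1$. The ideal state is $\bar\rho=I_M\otimes\rho_E/M$ and the real state is $\rho_f=\bar\rho+\Lambda_f\rho$. The criteria of [1] are
$$d_1'(f|\rho)=\|\Lambda_f\rho\|_1,\qquad I'(f|\rho)=D(\rho_f\|\bar\rho).$$
Measuring a Hermitian $Y$ and using the classical variational formula for relative entropy gives
$$I'(f|\rho)\ge\operatorname{Tr}\rho_fY-\operatorname{Tr}\bar\rho\,(e^Y-I).\tag{2}$$

### B. Information quantities

For $0\le\lambda<1$ and a state $\sigma>0$ on $E$, define a number $Z$ and a c-q state $\tau$, the *tilted state*, by
$$Z=Z(\lambda,\sigma)=\|\sigma^{-\lambda/2}\rho\,\sigma^{-\lambda/2}\|_{1/(1-\lambda)},\qquad \rho=Z\,\sigma^{\lambda/2}\tau^{1-\lambda}\sigma^{\lambda/2}.\tag{3}$$
The two sandwiched conditional Rényi entropies enter through
$$\begin{aligned}\phi(\lambda)&=-\log\min_\sigma Z(\lambda,\sigma)=\lambda\widetilde H^\uparrow_{1/(1-\lambda)}(A|E),\\ \psi(s)&=-(1+s)\log Z\big(\tfrac s{1+s},\rho_E\big)=s\widetilde H^\downarrow_{1+s}(A|E).\end{aligned}\tag{4}$$
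The exponents are
$$e_d(R)=\max_{0\le\lambda\le1/2}\{\phi(\lambda)-\lambda R\},\qquad e_I(R)=\max_{0\le s\le1}\{\psi(s)-sR\}.\tag{5}$$

**Proposition 1** ([13], [14]). *The functions $s\widetilde H^\uparrow_{1+s}(A|E)$ and $s\widetilde H^\downarrow_{1+s}(A|E)$ are concave and continuously differentiable for $s\ge0$. Both have slope $H(A|E)$ at $s=0$.*

The function $\phi$ is a perspective of the first function, so it has the same properties on $[0,1)$. The critical rates are $R_d=\phi'(1/2)$ and $R_I=\psi'(1)$.

For the pair $(\tau,\sigma)$, write
$$L=-\log\sigma,\quad N=-\log\tau,\quad \mu=\operatorname{Tr}\tau(N-L),\quad \Delta=N-L-\mu,\quad V=\operatorname{Tr}\tau\Delta^2 .$$
Set $\kappa=0$ if $[\rho,\sigma]=0$, which is equivalent to $[\tau,\sigma]=0$. Otherwise set $\kappa=1$.

We call $\tau$ *singular*, and set $\chi=1$, if a Hermitian $G$ on $E$ satisfies $G\tau=N\tau$. Otherwise $\chi=0$. Singularity means that eigenvectors of the blocks $\tau_a,\tau_{a'}$ with different nonzero eigenvalues are always orthogonal. A source is singular at rate $R$ if the tilted state chosen in Section VI-A is singular.

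**Lemma 2.** *Let $0<\lambda<1$ and $s=\lambda/(1-\lambda)$.*

*(a) The minimum in (4) is attained. At a minimizer, $\tau_E=\sigma$ and $\phi'(\lambda)=\mu$.*

*(b) For $\sigma=\rho_E$ we have $\psi'(s)=(1-\lambda)\mu-\log Z$.*

*(c) In either case, $V=0$ implies that the derivative equals $H(A|E)$.*

The proof is in Appendix A.

## III. Ensembles of hash functions

We use three standard classes.

- An ensemble is *universal$_2$* if $\Pr[f(a)=f(a')]\le1/M$ for $a\ne a'$.
- It is *four-wise independent* if its values at any four or fewer distinct points are independent and uniform. Such an ensemble is universal$_2$.
- An ensemble of surjective linear maps on a vector space $\mathcal A$ over $\mathbb F_q$ is *$\varepsilon$-almost dual universal$_2$* if $\Pr[y\in(\ker f)^\perp]\le\varepsilon M/|\mathcal A|$ for $y\ne0$.

For $\varepsilon\ge1$, call an ensemble *$\varepsilon$-contractive* if every c-q operator $X$ satisfies
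$$\mathbb E\|\Lambda_fX\|_2^2\le\varepsilon\|X\|_2^2.\tag{6}$$

**Lemma 3.** *A universal$_2$ ensemble is $2$-contractive. An $\varepsilon$-almost dual universal$_2$ ensemble is $\varepsilon$-contractive.*

*Proof.* Condition (6) says that the positive semidefinite matrix $C_{aa'}=\Pr[f(a)=f(a')]-1/M$ has norm at most $\varepsilon$.

In the first case $C=(1-1/M)I-O$, where $O$ has nonnegative entries. Let $|x|$ be the entrywise modulus of a vector $x$. Since $|x|^TC|x|\ge0$, we get $x^\dagger Cx\le\|x\|^2+|x|^TO|x|\le2\|x\|^2$.

In the second case, as in [1], [15], the additive characters diagonalize $C$. The eigenvalues are $0$ for $y=0$ and $(|\mathcal A|/M)\Pr[y\in(\ker f)^\perp]$ for $y\neq0$. ∎

## IV. Secret key generation: Single-shot case

### A. Upper bounds

For $\omega>0$, let $\|\cdot\|_\omega$ be the norm of the inner product
$$\langle X,Y\rangle_\omega=\int_0^\infty\operatorname{Tr}X^\dagger(\omega+r)^{-1}Y(\omega+r)^{-1}dr .$$
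It is decreasing in $\omega$, and $\|Y\|^2_{t\omega}=\|Y\|_\omega^2/t$. In an eigenbasis of $\omega$, the square of a matrix entry joining the eigenvalues $x,y$ has weight
$$\frac{\log x-\log y}{x-y}\le\frac{1+|\log x-\log y|}{\max\{x,y\}}.\tag{7}$$

**Lemma 4.** *Let the ensemble be $\varepsilon$-contractive. If $\omega\ge0$ acts on $E$ and its support contains the ranges of all blocks of the c-q operator $Y$, then*
$$\mathbb E\|\Lambda_fY\|_1\le\sqrt{\varepsilon M\operatorname{Tr}\omega}\;\|\omega^{-1/2}Y\|_2 .\tag{8}$$
*Moreover, with the infimum over Hermitian c-q operators,*
$$\mathbb E\,I'(f|\rho)\le\int_0^1\inf_{X+Y=\rho}\Big(4\|X\|_1+t\varepsilon M\|Y\|_{I\otimes\rho_E}^2\Big)\frac{dt}t .\tag{9}$$

*Proof.* Since $\Lambda_fY=\omega^{1/2}\Lambda_f(\omega^{-1/2}Y)$, the Cauchy–Schwarz inequality and (6) give (8).

For (9), put $\delta=\Lambda_f\rho$ and $\omega_t=\bar\rho+t\delta$. Taylor's formula for $t\mapsto D(\omega_t\|\bar\rho)$ gives $I'=\int_0^1(1-t)\|\delta\|_{\omega_t}^2dt$.

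We have $-\omega_t/(1-t)\le\delta\le\omega_t/t$. The map $W\mapsto\int_0^\infty(\omega_t+r)^{-1}W(\omega_t+r)^{-1}dr$ is positive and sends $\omega_t$ to $I$. It therefore sends $\delta$ to an operator of norm at most $1/(t(1-t))$. Hence, for $\rho=X+Y$,
$$\|\delta\|_{\omega_t}^2=\langle\delta,\Lambda_fX\rangle_{\omega_t}+\langle\delta,\Lambda_fY\rangle_{\omega_t}\le\frac{2\|X\|_1}{t(1-t)}+\frac12\|\delta\|^2_{\omega_t}+\frac12\|\Lambda_fY\|^2_{\omega_t}.$$
Since $\omega_t\ge(1-t)\bar\rho$, it follows that
$$(1-t)\|\delta\|^2_{\omega_t}\le4\|X\|_1/t+M\|\Lambda_fY\|^2_{I\otimes\rho_E}.$$
Apply (6) to each matrix entry in an eigenbasis of $\rho_E$, and integrate over $t$. ∎

### B. Lower bounds

**Lemma 5.** *Let $P_j$ be the spectral projection of $\rho_E$ for $(e^{-j-1},e^{-j}]$, and let $0\le X_j\le P_j\rho P_j$. Every function $f$ satisfies*
$$\min\{d_1'(f|\rho),I'(f|\rho)\}\ge\sum_j\Big(\operatorname{Tr}X_j-\frac{2e^{-j}}M\operatorname{rank}X_j\Big).\tag{10}$$

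*Proof.* For every projection $T$, both criteria are at least $\operatorname{Tr}(\rho_f-2\bar\rho)T$. For $I'$ this is (2) with $Y=T$. Put $\theta_j=2e^{-j}/M$ and $T=\sum_j\{P_j\rho_fP_j\ge\theta_j\}$. This gives the lower bound $\sum_j\operatorname{Tr}(P_j\rho_fP_j-\theta_j)_+$.

Rotfel'd's inequality [16] states that $\operatorname{Tr}h(X+Y)\le\operatorname{Tr}h(X)+\operatorname{Tr}h(Y)$ for $X,Y\ge0$ and concave $h\ge0$ with $h(0)=0$. Apply it with $h(x)=\min\{x,\theta_j\}$ to the blocks merged by $f$. We obtain
$$\operatorname{Tr}(P_j\rho_fP_j-\theta_j)_+\ge\operatorname{Tr}(P_j\rho P_j-\theta_j)_+\ge\operatorname{Tr}X_j-\theta_j\operatorname{rank}X_j .$$
The last step tests against the support projection of $X_j$. ∎

**Lemma 6.** *Let the ensemble be four-wise independent. Let $T$ be a Hermitian c-q operator with $\|T\|\le1$ and $\operatorname{Tr}_AT^2\le MI$. Then, for every Hermitian c-q operator $X$,*
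$$\mathbb E\|\Lambda_fX\|_1\ge\tfrac16\operatorname{Tr}XT,\tag{11}$$
$$\mathbb E\,I'(f|\rho)\ge\tfrac1{16}\Big(\operatorname{Tr}\rho T-\tfrac1{2M}\operatorname{Tr}\rho_ET^2\Big).\tag{12}$$

The proof is in Appendix B.

## V. Smoothing of tensor powers

From now on, $\lesssim$ and $\gtrsim$ denote inequalities that hold for all large $n$, up to a positive constant. The symbol $\asymp$ means that both hold. The constants do not depend on $n$, on the ensemble, on $\varepsilon$, or on the integers $l,m,g$ below.

### A. Spectral estimates

Fix $(\lambda,\sigma)$ and the tilted state $\tau$. Write $\rho_n,\sigma_n,\tau_n$ for the $n$th tensor powers. For $j,k\in\mathbb Z$, let $P_j$ and $Q_k$ be the spectral projections of $\sigma_n$ and $\tau_n$ for $(e^{-j-1},e^{-j}]$ and $(e^{-k-1},e^{-k}]$, respectively. Put
$$\hat\sigma=\sum_je^{-j}P_j,\qquad p_{jk}=\operatorname{Tr}P_j\tau_nQ_k,\qquad \pi(l)=\sum_jp_{j,j+l},$$
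$$r_{jk}=\operatorname{rank}P_jQ_k,\qquad b_{jk}=\|P_j\tau_n^{1/2}Q_kP_j\|_2^2 .$$
Note that $\sigma_n\le\hat\sigma\le e\sigma_n$.

Let $(s_x,|x\rangle)$ and $(t_y,|y\rangle)$ be eigenpairs of $I\otimes\sigma$ and $\tau$. Following [17], give the pair $(-\log s_x,-\log t_y)$ the probability $t_y|\langle x|y\rangle|^2$. Let $(J,K)$ be the sum of $n$ independent copies of this pair. Then $p_{jk}$ is the law of $(\lfloor J\rfloor,\lfloor K\rfloor)$. The difference $K-J$ has mean $n\mu$ and variance $nV$.

**Lemma 7.** *Suppose $V>0$. Then*
$$\pi(l)\lesssim n^{-1/2},\tag{13}$$
$$\sum_je^{-j}r_{j,j+l}\lesssim e^l\,n^{(\kappa-1)/2},\tag{14}$$
$$\sum_jb_{j,j+l}\lesssim n^{-(1+\kappa)/2}.\tag{15}$$
*There is also a constant $w$ with the following property. For large $n$ and $|x-n\mu|\le\sqrt n$, some integer $l\in[x-w,x]$ satisfies $\pi(l)\ge1/(w\sqrt n)$.*

We call such an $l$ a *central integer for $x$*.

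*Proof.* The variables $\lfloor K\rfloor-\lfloor J\rfloor$ and $K-J$ differ by less than $1$, so the Berry–Esseen theorem gives (13). For a large constant $w$ it also gives $\Pr[x-w+1\le K-J\le x-1]\ge2/\sqrt n$. The last assertion follows, because $[x-w,x]$ contains at most $2w$ integers.

If $\kappa=0$, then $r_{jk}\le e^{k+1}p_{jk}$ and $b_{jk}=p_{jk}$. So (14) and (15) follow from (13).

If $\kappa=1$, then (14) follows from $r_{jk}\le\operatorname{rank}Q_k\le e^{k+1}\operatorname{Tr}\tau_nQ_k$. Inequality (15) for $\kappa=1$ is proved in Appendix C. ∎

**Lemma 8.** *Suppose $\tau_E=\sigma$, and put $B_j=P_j\tau_n^{1/2}P_j$. Then*
$$\sum_je^j\|\operatorname{Tr}_A(P_j\tau_nQ_{j+l}P_j)\|_2^2\lesssim1/n\quad\text{if }\chi=0,\tag{16}$$
$$\sum_je^j\|\operatorname{Tr}_A(B_j^2)\|_2^2\lesssim1/n\quad\text{if }\kappa=1.\tag{17}$$

This is also proved in Appendix C. The next lemma will be used at and below the critical rates. It does not assume $\tau_E=\sigma$.

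**Lemma 9.** *Let $B_j=P_j\tau_n^{1/2}P_j$, and define $\bar B_j=\min\{B_j,e^{-(j+m)/2}\}$ by functional calculus. If $\sum_{l\ge m}\pi(l)\ge1/3$, then $\sum_j\operatorname{Tr}\bar B_j^2\gtrsim n^{-\kappa/2}$.*

*Proof.* For each $j$ put $Q=\sum_{k\ge j+m}Q_k$, $C_j=P_j\tau_n^{1/2}QP_j$ and $q_j=\operatorname{Tr}P_j\tau_nQ$. Then $\sum_jq_j\ge1/3$. Since $C_j\le B_j$ and $C_j\le e^{-(j+m)/2}I$, monotonicity of eigenvalues gives $\operatorname{Tr}\bar B_j^2\ge\operatorname{Tr}C_j^2$.

If $\kappa=0$, then $\operatorname{Tr}C_j^2=q_j$ and we are done.

In general, pairing with the unit vector $\tau_n^{1/2}$ gives $\|C_j\|_2=\|Q\tau_n^{1/4}P_j\tau_n^{1/4}Q\|_2\ge q_j$. By Chebyshev's inequality for $J$, some $O(\sqrt n)$ indices contribute at least $1/6$ to $\sum_jq_j$. Hence $\sum_jq_j^2\gtrsim n^{-1/2}$. ∎

### B. The decomposition

Let $W_k=\sigma_n^{\lambda/2}\tau_n^{1-\lambda}Q_k\sigma_n^{\lambda/2}$ and $P_{>i}=\sum_{j>i}P_j$. For integers $m,l$ and $g\ge0$, define
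$$X_m=\sum_kP_{>k-m}W_kP_{>k-m},\qquad Y_{l,g}=\sum_jP_jW_{j+l}P_{j+g}.$$
Sort the terms $P_jW_kP_{j'}$ by the value of $l=k-\min\{j,j'\}$. This gives
$$Z^{-n}\rho_n=X_m+\sum_{l\ge m}\Big(Y_{l,0}+\sum_{g\ge1}(Y_{l,g}+Y_{l,g}^\dagger)\Big).\tag{18}$$
With $Y_g=\sum_lY_{l,g}$, we also have $Z^{-n}\rho_n=Y_0+\sum_{g\ge1}(Y_g+Y_g^\dagger)$.

**Lemma 10.** *If $0<\lambda<1/2$ and $V>0$, then*
$$\|X_m\|_1\lesssim e^{\lambda m}n^{-1/2},\qquad\|\hat\sigma^{-1/2}Y_{l,g}\|_2^2\lesssim e^{-\lambda g-(1-2\lambda)l}\,n^{-(1+\kappa)/2}.\tag{19}$$
*If $\lambda=1/2$, then*
$$\|\hat\sigma^{-1/2}Y_g\|_2^2\lesssim e^{-g/2}n^{-\kappa/2}.\tag{20}$$

*Proof.* We have $X_m\ge0$ and $\operatorname{Tr}X_m\le\sum_{l<m}e^{\lambda(l+1)}\pi(l)$. So (13) gives the first bound.

For $S\ge0$, the Cauchy–Schwarz inequality gives $\|P_jSP_{j'}\|_2^2\le\|P_jSP_j\|_2\|P_{j'}SP_{j'}\|_2$. Apply this to $S=\tau_n^{1-\lambda}Q_k\le e^{-(1/2-\lambda)k}\tau_n^{1/2}Q_k$. We obtain
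$$\|\hat\sigma^{-1/2}Y_{l,g}\|_2^2\le e^{-\lambda g-(1-2\lambda)l}\sum_j\sqrt{b_{j,j+l}\,b_{j+g,j+l}} .$$
Now use Cauchy–Schwarz again, and (15) at $l$ and at $l-g$.

For $\lambda=1/2$, the left side of (20) is at most $e^{-g/2}\sum_j\|P_j\tau_n^{1/2}P_{j+g}\|_2^2$. Consider the symmetric variable that equals $\log s_x-\log s_{x'}$ with probability $|\langle x|\tau^{1/2}|x'\rangle|^2$. The last sum is at most the probability that the sum of $n$ independent copies lies within $1$ of $g$. If $\kappa=1$, the variable is not constant, and this probability is $O(n^{-1/2})$ by Berry–Esseen. ∎

## VI. Secret key generation: Asymptotic case

Fix $0<R<H(A|E)$. Hash functions now map $\mathcal A^n$ to $\{1,\dots,M\}$, where $\log M=nR+O(1)$. Constants may depend on $\rho$, on $R$ and on this $O(1)$ term.

### A. $L_1$ distinguishability criterion

If $R>R_d$, choose $\lambda\in(0,1/2)$ with $\phi'(\lambda)=R$. Otherwise put $\lambda=1/2$. Let $\sigma$ minimize $Z(\lambda,\cdot)$, and let $\tau,\kappa,\chi$ refer to this choice. Then $Z^nM^\lambda\asymp e^{-ne_d(R)}$. For $R>R_d$, Lemma 2 gives $\mu=R$ and $V>0$. Define
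$$\gamma_d=\begin{cases}\frac12+\frac\lambda2(\kappa+\chi-1),&R>R_d,\\[2pt] \kappa/4,&R\le R_d.\end{cases}$$

**Theorem 11.** *Every $\varepsilon$-contractive ensemble satisfies*
$$\mathbb E\,d_1'(f|\rho_n)\lesssim\varepsilon^\lambda\,n^{-\gamma_d}e^{-ne_d(R)}.\tag{21}$$
*Every four-wise independent ensemble satisfies $\mathbb E\,d_1'(f|\rho_n)\asymp n^{-\gamma_d}e^{-ne_d(R)}$.*

**Theorem 12.** *If $R>R_d$ and $\tau$ is singular, then*
$$\min_fd_1'(f|\rho_n)\asymp n^{-(1+\kappa\lambda)/2}e^{-ne_d(R)},$$
*where the minimum is over all functions from $\mathcal A^n$ to $\{1,\dots,M\}$.*

We first record the structure of the singular case. Since $G\tau=N\tau$ is Hermitian, $G$ commutes with $\tau$, and hence with $\sigma=\tau_E$. Let $G^{(n)}$ be the sum of the copies of $G$ on the $n$ factors. Let $E_k$ be its spectral projection for $[k,k+1)$. Then $E_k$ acts on $E^n$ and commutes with $\sigma_n$ and $\tau_n$. Moreover,
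$$Q_k=E_k\tau_n^0,\qquad p_{jk}=\operatorname{Tr}\sigma_nP_jE_k,\qquad\rho_E^{\otimes n}=Z^n\sigma_n^{1+\lambda}e^{\lambda G^{(n)}},\tag{22}$$
where $\tau_n^0$ is the support projection.

*Proof of (21).* For $R\le R_d$, apply (8) with $\omega=\hat\sigma$ to each $Y_g$, and sum using (20). Adjoints contribute the same amount, because $\Lambda_f(Y^\dagger)=(\Lambda_fY)^\dagger$.

Let $R>R_d$. Apply (8) to each $Y_{l,g}$. If $\chi=0$, take $\omega=\hat\sigma$. If $\chi=1$, take $\omega=\sum_je^{-j}P_jE_{j+l}$. By (22), this choice is admissible, agrees with $\hat\sigma$ on its support, and has trace at most $e\pi(l)$. In both cases $\operatorname{Tr}\omega\lesssim n^{-\chi/2}$.

Now (18) and (19) give
$$Z^{-n}\,\mathbb E\,d_1'\lesssim e^{\lambda m}n^{-1/2}+\sqrt{\varepsilon M}\,e^{-(1/2-\lambda)m}n^{-(1+\kappa+\chi)/4}.$$
Choose $m$ with $e^m\asymp\varepsilon Mn^{(1-\kappa-\chi)/2}$. Both terms are then of order $(\varepsilon M)^\lambda n^{-\gamma_d}$. ∎

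*Proof of Theorem 12.* The upper bound follows from (21). For the lower bound, fix $f$ and $l$, and put $F_j=P_jE_{j+l}$. By (22),
$$\operatorname{rank}F_j\ge e^jp_{j,j+l},\qquad F_j\rho_E^{\otimes n}F_j\ge Z^ne^{\lambda l-j-2}F_j,\qquad\operatorname{rank}F_j\rho_nF_j=r_{j,j+l}.$$
Hashing adds blocks together, so it cannot increase the last rank. Therefore the kernel of $F_j(\rho_n)_fF_j$ inside $\mathbb C^M\otimes\operatorname{ran}F_j$ has dimension at least $Me^jp_{j,j+l}-r_{j,j+l}$.

These kernels are mutually orthogonal. The real state gives their sum probability zero, so $d_1'$ is at least its probability under the ideal state. Hence
$$d_1'(f|\rho_n)\ge Z^ne^{\lambda l-2}\Big(\pi(l)-\frac1M\sum_je^{-j}r_{j,j+l}\Big).$$
Take a central integer $l$ for $\log(\eta Mn^{-\kappa/2})=n\mu+O(\log n)$. By (14), the bracket is at least $(w^{-1}-C\eta)n^{-1/2}$, where $C$ does not depend on $\eta$. A small constant $\eta>0$ gives the claim. ∎

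*Proof of the lower bound in Theorem 11.* Put $\hat\rho=\hat\sigma^{\lambda/2}\tau_n^{1-\lambda}\hat\sigma^{\lambda/2}$. This operator is obtained from $Z^{-n}\rho_n$ by conjugation with an operator on $E^n$ of norm at most $e^{\lambda/2}$. Thus (11) gives
$$\mathbb E\,d_1'(f|\rho_n)\gtrsim Z^n\operatorname{Tr}\hat\rho T\quad\text{whenever }0\le T\le I\text{ is c-q and }\operatorname{Tr}_AT^2\le MI.\tag{23}$$
Theorem 12 covers the case $R>R_d$, $\chi=1$. Two cases remain. In both, $\eta\in(0,1)$ is a small constant and $C$ does not depend on it.

*Case $R>R_d$, $\chi=0$.* Take a central integer $l$ for $\log(\eta^2Mn^{(1-\kappa)/2})$. Put $\nu_j=P_j\tau_nQ_{j+l}P_j$ and
$$S_j=\{e^j\nu_j\ge\eta e^{-l}n^{-\kappa/2}\},\qquad\Pi_j=P_j\{e^j\operatorname{Tr}_A\nu_j\le\eta^{-1}n^{-1/2}\}.$$
Let $\nu,S,\Pi$ be the sums over $j$, and let $T=\Pi S\Pi$. Since $S_j\le\eta^{-1}e^{j+l}n^{\kappa/2}\nu_j$, we have
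$$\operatorname{Tr}_AT^2\le\operatorname{Tr}_AT\le\eta^{-2}e^ln^{(\kappa-1)/2}I\le MI .$$
By (14), $\operatorname{Tr}\nu(I-S)\le C\eta n^{-1/2}$. By (16) and Markov's inequality, $\operatorname{Tr}\nu(I-\Pi)\le C\eta n^{-1/2}$. For small $\eta$, both are at most $\pi(l)/16$. Since $\operatorname{Tr}\nu=\pi(l)$,
$$\sqrt{\operatorname{Tr}\nu T}=\|S\Pi\nu^{1/2}\|_2\ge\|\nu^{1/2}\|_2-\|(I-S)\nu^{1/2}\|_2-\|(I-\Pi)\nu^{1/2}\|_2\ge\tfrac12\sqrt{\pi(l)} .$$
Finally, $T$ commutes with every $P_j$, and $P_j\hat\rho P_j\ge e^{\lambda l}\nu_j$. Therefore $\operatorname{Tr}\hat\rho T\ge e^{\lambda l}\pi(l)/4\gtrsim M^\lambda n^{-\gamma_d}$.

*Case $R\le R_d$.* Here $\lambda=1/2$ and $\mu=R_d$. Take $m=\lceil\log(M\sqrt n)\rceil$. If $V>0$, the hypothesis of Lemma 9 holds by the central limit theorem. If $V=0$, it holds because $\mu=H(A|E)>R$. Put
$$\Pi_j=P_j\{e^j\operatorname{Tr}_A(B_j^2)\le\eta^{-1}n^{-\kappa/2}\},\qquad\theta=\sqrt{\eta Mn^{\kappa/2}},\qquad T=\theta\sum_je^{j/2}\Pi_j\bar B_j\Pi_j .$$
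Then $\|T\|\le\theta e^{-m/2}\le1$. Also $\operatorname{Tr}_AT^2\le MI$, because $(\Pi_j\bar B_j\Pi_j)^2\le\Pi_jB_j^2\Pi_j$.

We claim that $\sum_j\operatorname{Tr}B_j^2(I-\Pi_j)\le C\eta n^{-\kappa/2}$. For $\kappa=1$ this follows from (17). For $\kappa=0$ the sum vanishes, since $\operatorname{Tr}_A(B_j^2)=\sigma_nP_j$.

Using $P_j\hat\rho P_j=e^{-j/2}B_j$ and Lemma 9, we obtain for small $\eta$
$$\operatorname{Tr}\hat\rho T\ge\theta\sum_j\|\Pi_j\bar B_j\Pi_j\|_2^2\ge\theta\sum_j\big(\operatorname{Tr}\bar B_j^2-2\operatorname{Tr}B_j^2(I-\Pi_j)\big)\gtrsim\sqrt M\,n^{-\kappa/4}.$$
In both cases (23) completes the proof. ∎

### B. Modified mutual information

In this subsection $\sigma=\rho_E$, and $\kappa$ refers to this choice. If $R>R_I$, choose $s\in(0,1)$ with $\psi'(s)=R$. Otherwise put $s=1$. Let $\lambda=s/(1+s)$, so that $Z^{n(1+s)}M^s\asymp e^{-ne_I(R)}$. Define
$$\gamma_I=\begin{cases}(1+\kappa s)/2,&R>R_I,\\ \kappa/2,&R\le R_I.\end{cases}$$

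**Theorem 13.** *Every $\varepsilon$-contractive ensemble satisfies*
$$\mathbb E\,I'(f|\rho_n)\lesssim\varepsilon^s\,n^{-\gamma_I}e^{-ne_I(R)}.$$
*Every four-wise independent ensemble satisfies $\mathbb E\,I'(f|\rho_n)\asymp n^{-\gamma_I}e^{-ne_I(R)}$. If $R>R_I$, the minimum of $I'(f|\rho_n)$ over all functions has this order as well.*

*Proof. Upper bound.* By (7), we have $\|Y\|^2_{I\otimes\sigma_n}\le e(g+2)\|\hat\sigma^{-1/2}Y\|_2^2$ for $Y=Y_{l,g}$ and for $Y=Y_g$. The norm on the left is invariant under adjoints.

If $R\le R_I$, then (20) gives $\|\rho_n\|^2_{I\otimes\sigma_n}\lesssim Z^{2n}n^{-\kappa/2}$. Take $X=0$ in (9).

If $R>R_I$, then $V>0$ by Lemma 2. Put $u=t\varepsilon M$. By (18) and (19), the infimum in (9) is at most a constant times
$$Z^ne^{\lambda m}n^{-1/2}+uZ^{2n}e^{-(1-2\lambda)m}n^{-(1+\kappa)/2}.$$
Choose $m\in\mathbb Z$ with $e^{(1-\lambda)m}\asymp uZ^nn^{-\kappa/2}$. Both terms are then of order $u^sZ^{n(1+s)}n^{-\gamma_I}$, uniformly in $t$. The factor $t^s$ is integrable against $dt/t$, which proves the bound.

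*Lower bound for $R>R_I$.* Apply Lemma 5 to $\rho_n$ with the operators $Z^nP_jW_{j+l}P_j$. They have rank $r_{j,j+l}$ and trace at least $Z^ne^{\lambda(l-1)}p_{j,j+l}$. By (14), every $f$ satisfies
$$I'(f|\rho_n)\ge Z^ne^{\lambda(l-1)}\pi(l)-CM^{-1}e^ln^{(\kappa-1)/2}.$$
Define $x$ by $e^{(1-\lambda)x}=\eta MZ^nn^{-\kappa/2}$. Lemma 2(b) gives $x=n\mu+O(\log n)$. Take a central integer $l$ for $x$. For a small constant $\eta$, the second term is at most half the first, and the first has the required order.

*Lower bound for $R\le R_I$.* Put
$$D_j=Me^jP_j\rho_nP_j,\qquad T_j=\min\{D_j,1\},\qquad T=\sum_jT_j,\qquad\beta=\frac1M\sum_je^{-j}\operatorname{Tr}T_j^2 .$$
Then $\operatorname{Tr}_AT^2\le\sum_j\operatorname{Tr}_AD_j\le MI$ and $\operatorname{Tr}\rho_nT\ge\beta\ge M^{-1}\operatorname{Tr}\sigma_nT^2$. So (12) gives $\mathbb E\,I'\ge\beta/32$.

Let $m=\lceil2\log(MZ^n)\rceil=n\mu-2n(R_I-R)+O(1)$. As before, Lemma 9 applies, because either $V>0$ or $R<R_I$. We have $D_j=MZ^ne^j\sigma_n^{1/4}B_j\sigma_n^{1/4}$. Hence the ordered eigenvalues of $T_j$ dominate those of $MZ^ne^{(j-1)/2}\bar B_j$, the latter being at most $1$ by the choice of $m$. Therefore $\beta\gtrsim MZ^{2n}n^{-\kappa/2}$. ∎

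### C. The exponent of an arbitrary universal$_2$ ensemble

We return to the choice of $\lambda,\sigma,\tau$ in Subsection A.

**Theorem 14.** *Suppose that the nonzero operators $\rho_a$ are linearly independent and that $R_d<R<H(A|E)$. Let $\varepsilon=\varepsilon_n$ be bounded by a fixed polynomial. Then there is a constant $C$ such that, for large $n$, every $\varepsilon$-contractive ensemble satisfies*
$$\mathbb E\,d_1'(f|\rho_n)\ge\exp\big(-ne_d(R)-C\sqrt n\,(\log n)^2\big).$$
*Consequently, every sequence of such ensembles has exponent exactly $e_d(R)$.*

For binary $A$, the hypothesis on the source holds whenever $A$ and $E$ are not independent.

*Proof.* For $z\in\mathbb C$, put
$$\rho(z)=\sigma^{z/2}\tau^{1-z}\sigma^{z/2},\qquad u(z)=\log\mathbb E\big\|(\varepsilon M)^{-z}\Lambda_f\big(\rho(z)^{\otimes n}\big)\big\|_1 .$$
The function $u$ is the logarithm of a norm of an entire function, so it is subharmonic. It is bounded above on vertical strips. Since $\rho(\lambda)=\rho/Z$, it suffices to prove $u(\lambda)\ge-C\sqrt n(\log n)^2$. Put $h=n^{-1/2}$.

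*Step 1: an upper bound on a strip.* On $\operatorname{Re}z=1/2$, Hölder's inequality and (6) give
$$e^{u(z)}\le\|\sigma^{-1/4}\rho(z)\sigma^{-1/4}\|_2^n=1.$$
On $\operatorname{Re}z=-h$, Cauchy–Schwarz gives $\|\rho(z)\|_1\le\operatorname{Tr}\sigma^{-h}\tau^{1+h}=e^{-h\mu+O(h^2)}$. Since $\mu=R$, the factor $e^{-nh\mu}$ cancels $M^h$ up to a constant, and $\varepsilon^h$ is bounded. By the maximum principle, $u\le C_0$ on the strip $-h\le\operatorname{Re}z\le1/2$, for a constant $C_0$.

*Step 2: a lower bound at $0$.* Apply Lemma 5 to the state $\tau_n$, whose marginal is $\sigma_n$, with the operators $P_j\tau_nQ_{j+l}P_j$. Choose $l$ as in the proof of Theorem 12, with a smaller $\eta$ if necessary. This gives $d_1'(f|\tau_n)\gtrsim n^{-1/2}$ for every $f$. Hence $u(0)\ge-\log n$ for large $n$.

*Step 3: stability near $\lambda$.* By linear independence, there are operators $D_a$ with $\operatorname{Tr}D_a\rho_{a'}(\lambda)=\delta_{aa'}$, where $a,a'$ run over the nonzero blocks. Define a linear map on operators on $E$ by
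$$\Psi_z(X)=X+\sum_a\operatorname{Tr}(D_aX)\big(\rho_a(z)-\rho_a(\lambda)\big).$$
It sends $\rho_a(\lambda)$ to $\rho_a(z)$. Its completely bounded trace norm is at most $1+O(|z-\lambda|)$. The map $\Psi_z^{\otimes n}$ acts only on $E^n$, so it commutes with $\Lambda_f$. Since also $\log(\varepsilon M)=O(n)$, we obtain $u(z)\le u(\lambda)+C_1$ for $|z-\lambda|\le1/n$. In particular $u(\lambda)$ is finite, since otherwise the entire function would vanish identically, contrary to Step 2.

*Step 4: the maximum principle.* With $\vartheta=\pi/(1+2h)$, consider
$$\mathcal G(z)=\log\left|\frac{\sin\vartheta(z+\lambda+2h)}{\sin\vartheta(z-\lambda)}\right| .$$
This function is bounded and harmonic on the strip with the disc $|z-\lambda|\le1/n$ removed. It vanishes on both boundary lines, and for large $n$ it is at most $2\log n$ on the circle. Because $0<\lambda<1/2$, we also have $\mathcal G(0)\gtrsim h$.

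Put $b=\max\{C_0-C_1-u(\lambda),0\}$. By Steps 1 and 3,
$$u+\frac{b\,\mathcal G}{2\log n}\le C_0$$
on the boundary of this domain. The left side is subharmonic and bounded above, so the inequality also holds at $z=0$. Step 2 then gives $b\lesssim\sqrt n(\log n)^2$, as required. The last assertion follows by combining this with (21). ∎

## VII. Application to generalized Pauli channels

Let $P(x,y)$ be the joint distribution on $\mathbb F_p^2$ of the phase error $x$ and the bit error $y$. As in [1, Section VIII], the eavesdropper holds the environment of the channel, so
$$\rho_a=\frac1p\sum_y|v_{a,y}\rangle\langle v_{a,y}|,\qquad|v_{a,y}\rangle=\sum_xe^{2\pi iax/p}\sqrt{P(x,y)}\,|x,y\rangle .$$

**Corollary 15.** *For this source,*
$$\phi(\lambda)=\lambda\log p-\log\sum_y\Big(\sum_xP(x,y)^{1/(1+\lambda)}\Big)^{1+\lambda}.$$
*Let $R_d<R<H(A|E)$ and $\phi'(\lambda)=R$. Then $\min_fd_1'(f|\rho_n)$, and the average of $d_1'(f|\rho_n)$ over any universal$_2$ ensemble, are both of order*
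$$n^{-(1+\kappa\lambda)/2}e^{-ne_d(R)}.$$
*Here $\kappa=0$ if every conditional distribution $P(\cdot|y)$ is uniform on its support, and $\kappa=1$ otherwise.*

*Proof.* The unitaries $|x,y\rangle\mapsto e^{2\pi i(bx+b'y)/p}|x,y\rangle$ permute the blocks $\rho_a$. The function $Z(\lambda,\sigma)^{1/(1-\lambda)}$ is convex in $\sigma$ [18]. Averaging over these unitaries therefore gives a diagonal minimizer, with entries $Q(x,y)$.

For each $y$, the operator $\sigma^{-\lambda/2}\rho_a\sigma^{-\lambda/2}$ has rank one on the span of the vectors $|x,y\rangle$. Its eigenvalue there is $p^{-1}\sum_xP(x,y)Q(x,y)^{-\lambda}$, which does not depend on $a$. Hence $\tau$ is singular, with $G$ a function of $y$.

Put $g_y=(\sum_xP(x,y)^{1/(1+\lambda)})^{1+\lambda}$. Hölder's inequality shows that the optimum has $Q(x|y)\propto P(x,y)^{1/(1+\lambda)}$ and $Q(y)\propto g_y$, with $Z=p^{-\lambda}\sum_yg_y$. This gives $\phi$.

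Finally, $\sigma$ commutes with $\rho$ exactly when each $Q(\cdot|y)$ is uniform on its support. Theorems 11 and 12 complete the proof. ∎

*Remark.* For independent bit and phase errors and $R_d<R<H(A|E)$, the exponent $e_{\mathrm G,\mathrm q}$ of [1] equals $e_d(R)/2$. Appendix E of [1] asserts that random linear hashing has exactly this smaller exponent in the qubit case. That assertion conflicts with (21), and already with [5]. The correct value is $e_d(R)$, and by Corollary 15 no hash function exceeds it.

## VIII. Conclusion

For i.i.d. sources at a fixed rate, both security bounds of [1] have been replaced by bounds whose order is exact for four-wise independent hashing. These orders are therefore the best possible guarantees for the class of universal$_2$ ensembles. Above the critical rate, they are optimal among all hash functions for $I'$, and for $d_1'$ when the source is singular.

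We have not computed the leading constants, and our constants are not uniform in $R$. For non-singular sources, we have not determined the best $L_1$ exponent over all functions. Under the hypotheses of Theorem 14, no universal$_2$ ensemble improves on $e_d(R)$.

## Appendix A. Proof of Lemma 2

Up to a dimensional constant, $Z(\lambda,\sigma)$ is at least $\operatorname{Tr}\rho_E\sigma^{-\lambda}$. It therefore diverges when $\sigma$ approaches a non-invertible state, and a minimizer $\sigma>0$ exists.

By polar decomposition, $S=\sigma^{-\lambda/2}$ then minimizes
$$\|S\rho S^\dagger\|_{1/(1-\lambda)}\,\|(SS^\dagger)^{-1}\|_{1/\lambda}$$
over all invertible $S$ on $E$. Differentiate the logarithm along $e^{tH}S$, with $H$ Hermitian. This gives $2\operatorname{Tr}\tau H-2\operatorname{Tr}\sigma H=0$, so $\tau_E=\sigma$.

For fixed $\sigma$, differentiating (3) gives
$$\partial_\lambda\log Z=\operatorname{Tr}\tau L-\operatorname{Tr}\tau N=-\mu .$$
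The first term comes from the conjugation and the second from the index of the norm. Part (b) follows by the chain rule. For (a), the function $\phi(\cdot)+\log Z(\cdot,\sigma)$ is nonnegative and vanishes at $\lambda$. Its derivative there is zero, so $\phi'(\lambda)=\mu$.

If $V=0$, then $L\tau=(N-\mu)\tau$. Thus $\sigma$ commutes with $\tau$ and equals $e^\mu\tau$ on the support of $\tau$. By (3), $\rho=Ze^{\lambda\mu}\tau$, so $\rho=\tau$ and $\log Z=-\lambda\mu$. In both cases we now have $\sigma=\rho_E$. Hence $\mu=H(A|E)$, and the derivative in question equals $\mu$. ∎

## Appendix B. Proof of Lemma 6

Fix an output $b$. Put $\xi_a=1[f(a)=b]-1/M$ and $v=\mathbb E\xi_a^2=(M-1)/M^2$. Then $\mathbb E|\xi_a|=2v$, while $\mathbb E|\xi_a|^3$ and $\mathbb E\xi_a^4$ are at most $v$. Let $S=v\sum_aT_a^2\le I$ and $Y=\sum_a\xi_aT_a$.

By four-wise independence, $\mathbb EY^2=S$ and
$$\mathbb EY^4=\sum_a\mathbb E\xi_a^4\,T_a^4+v^2\sum_{a\ne a'}\big(T_a^2T_{a'}^2+T_aT_{a'}^2T_a+T_aT_{a'}T_aT_{a'}\big)\le4S .$$
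Indeed, each of the first three sums, with its coefficient, is at most $S$. The fourth is at most the third, because $[T_a,T_{a'}][T_a,T_{a'}]^\dagger\ge0$.

Let $\tilde Y$ be $Y$ with its eigenvalues clipped to $[-3/2,3/2]$, and let $W=Y-\tilde Y$. By functional calculus, $\pm W\le Y^2/6$ and $W^2\le Y^4/36$. Put $T_a'=2\,\mathbb E[\xi_aW]/v$. Expanding $\mathbb E(2W-\sum_a\xi_aT_a')^2\ge0$ gives
$$v\sum_aT_a'^2\le4\,\mathbb EW^2\le S .$$
Moreover,
$$\pm T_a'\le\frac{\mathbb E[|\xi_a|Y^2]}{3v}\le\frac{vT_a^2+2vS}{3v}\le I .$$
So the construction can be repeated with $T'$ in place of $T$. It produces operators $\tilde Y_0=\tilde Y,\tilde Y_1,\dots$, each with $\mathbb E\tilde Y_i^2\le S$.

Put $U_b=\sum_{i\ge0}2^{-i}\tilde Y_i$. Since $\mathbb E[\xi_a\tilde Y]=v(T_a-T_a'/2)$, the correlations telescope. Together with the triangle inequality, this gives
$$\mathbb E[\xi_aU_b]=vT_a,\qquad\|U_b\|\le3,\qquad\mathbb E\operatorname{Tr}\rho_EU_b^2\le4\operatorname{Tr}\rho_ES .$$

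Let $U=\sum_b|b\rangle\langle b|\otimes U_b$. Then $\mathbb E\operatorname{Tr}(\Lambda_fX)U=Mv\operatorname{Tr}XT$ and $Mv\ge1/2$. This proves (11).

For (12), use (2) with $U/8$, together with $e^y-1\le y+y^2$ for $|y|\le1$. We obtain
$$\mathbb E\,I'\ge\frac{Mv}8\operatorname{Tr}\rho T-\frac v{16}\operatorname{Tr}\rho_ET^2 .$$
Since $Mv\ge1/2$ and $I'\ge0$, (12) follows. ∎

## Appendix C. Proof of (15) and Lemma 8

### A. A Fourier bound

Let $H_1,H_2$ be Hermitian, and let $\Phi_1,\Phi_2$ be completely positive maps into a common matrix algebra. Let $H_i^{(n)}$ be the sum of the copies of $H_i$ on $n$ factors, and let $S_{i,j}$ be its spectral projection for $[j,j+1)$. We claim that, for fixed $0<\delta\le1$,
$$\sum_j\operatorname{Tr}\Big[\big(\Phi_1^{\otimes n}(S_{1,j})\,\Phi_2^{\otimes n}(S_{2,j+l})\big)^2\Big]\le C_\delta\int_\Omega|\varphi(u)|^n\,du .\tag{24}$$
Here $\Omega=\{u\in[-\delta,\delta]^4:u_1+u_2+u_3+u_4=0\}$ and
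$$\varphi(u)=\operatorname{Tr}\Phi_1(e^{iu_1H_1})\Phi_2(e^{iu_2H_2})\Phi_1(e^{iu_3H_1})\Phi_2(e^{iu_4H_2}).$$

To see this, let $F(y)$ be a multiple of $(\sin(\delta y/2)/y)^2$ with $F\ge1$ on $[-1,1]$. Its Fourier transform is bounded and supported in $[-\delta,\delta]$. For $x\in[j,j+1)$, we have $S_{1,j}\le F(H_1^{(n)}-x)$ and $S_{2,j+l}\le F(H_2^{(n)}-l-x)$.

The quantity $\operatorname{Tr}XYXY$ is increasing in each of $X,Y\ge0$. So the left side of (24) is at most
$$\int_{\mathbb R}\operatorname{Tr}\Big[\Big(\Phi_1^{\otimes n}\big(F(H_1^{(n)}-x)\big)\,\Phi_2^{\otimes n}\big(F(H_2^{(n)}-l-x)\big)\Big)^2\Big]dx .$$
Insert the Fourier representation of the four factors $F$. The integration over $x$ forces $\sum_iu_i=0$. The trace factorizes into $\varphi(u)^n$, and $l$ contributes only a phase. This proves (24).

### B. Proof of (15) for $\kappa=1$

Take $H_1=L$, $\Phi_1=\mathrm{id}$, $H_2=N$ and $\Phi_2(X)=\tau^{1/4}X\tau^{1/4}$. The left side of (24) is then $\sum_jb_{j,j+l}$.

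The function $\varphi$ is the Hilbert–Schmidt inner product of the unit vectors $\tau^{1/2}$ and
$$\zeta(u)=e^{iu_4N}e^{iu_1L}\tau^{1/2}e^{iu_2N}e^{iu_3L}.$$
In particular $|\varphi|\le1$. Put $u_4=-u_1-u_2-u_3$. The component of $\zeta(u)$ orthogonal to $\tau^{1/2}$ is $-i(u_1\Delta\tau^{1/2}+u_3\tau^{1/2}\Delta)+O(|u|^2)$. Hence
$$1-|\varphi(u)|^2=V(u_1^2+u_3^2)+2V'u_1u_3+O(|u|^3),\qquad V'=\operatorname{Tr}\Delta\tau^{1/2}\Delta\tau^{1/2}\ge0 .$$
We have $V-V'=\frac12\|[L,\tau^{1/2}]\|_2^2>0$, so this quadratic form in $(u_1,u_3)$ is positive definite.

By continuity of the Hessian, for small $\delta$ the function $-\log|\varphi|$ is strongly convex in $(u_1,u_3)\in[-\delta,\delta]^2$, uniformly in $|u_2|\le\delta$. It is also nonnegative. For each $u_2$, it is therefore at least a fixed multiple of the squared distance to its minimizer in the square. The integral of $|\varphi|^n$ over $(u_1,u_3)$ is thus $O(1/n)$, which proves (15). ∎

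### C. Proof of Lemma 8

Take $H_1=L$ and $\Phi_1=\mathrm{id}$ on $E$, and
$$\Phi_2(X)=\sigma^{-1/4}\operatorname{Tr}_A(\tau^{1/2}X\tau^{1/2})\,\sigma^{-1/4}.$$
Take $H_2=H$, where $H=N$ for (16), and $H=I\otimes L$ with $l=0$ for (17). Since $\sigma_n^{-1/4}\ge e^{j/4}$ on the range of $P_j$, the left side of (24) dominates the sum to be estimated. Also
$$|\varphi(u)|\le\|\Phi_2(e^{iu_2H})\|_2\,\|\Phi_2(e^{iu_4H})\|_2 .$$

Put $B=\operatorname{Tr}_A(\tau^{1/2}H\tau^{1/2})$ and $G=B\sigma^{-1}$. Using $\tau_E=\sigma$, a Taylor expansion gives $\|\Phi_2(e^{itH})\|_2^2=1-\alpha t^2+O(|t|^3)$, where
$$\alpha=\operatorname{Tr}\tau H^2-\operatorname{Tr}\sigma^{-1/2}B\sigma^{-1/2}B=\|\tau^{1/2}H-G\tau^{1/2}\|_2^2+\tfrac12\|[\sigma^{-1/2},B]\|_2^2 .$$
The second equality holds because the first squared norm equals $\operatorname{Tr}\tau H^2-\operatorname{Tr}\sigma^{-1}B^2$.

Suppose $\alpha=0$. Then $B$ commutes with $\sigma$, so $G$ is Hermitian, and $\tau^{1/2}H=G\tau^{1/2}$. For $H=N$, this makes $\tau$ singular. For $H=L$, it gives $\tau L=\tau^{1/2}G\tau^{1/2}=L\tau$, so $\kappa=0$. Each conclusion contradicts the corresponding hypothesis.

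Thus $\alpha>0$, and $|\varphi(u)|\le e^{-\alpha(u_2^2+u_4^2)/4}$ on $\Omega$ for small $\delta$. Using $(u_1,u_2,u_4)$ as coordinates on $\Omega$, the right side of (24) is $O(1/n)$. ∎

## References

[1] M. Hayashi, "Large deviation analysis for quantum security via smoothing of Rényi entropy of order 2," arXiv:1202.0322.

[2] M. Hayashi, "Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker," *Commun. Math. Phys.*, vol. 333, 2015.

[3] K. Li, Y. Yao, and M. Hayashi, "Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification," arXiv:2111.01075.

[4] H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang, and P.-C. Liu, "Sharp estimates of quantum covering problems via a novel trace inequality," preprint, 2025.

[5] F. Dupuis, "Privacy amplification and decoupling without smoothing," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

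[6] B. Regula and M. Tomamichel, "Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification," arXiv:2603.04493.

[7] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270.

[8] H.-C. Cheng, L. Gao, S.-B. Li, and H. Qiu, "Exponential analysis for trace-distance errors in quantum information theory," arXiv:2611.34468.

[9] M. Hayashi, "Tight exponential analysis of universally composable privacy amplification and its applications," arXiv:1010.1358.

[10] M. H. Yassaee, "Almost exact analysis of soft covering lemma via large deviation," arXiv:1902.07956.

[11] Y. Altuğ and A. B. Wagner, "Refinement of the random coding bound," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, 2007.

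[13] M. Hayashi and M. Tomamichel, "Correlation detection and an operational interpretation of the Rényi mutual information," *J. Math. Phys.*, vol. 57, 2016.

[14] M. Mosonyi and T. Ogawa, "Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies," *Commun. Math. Phys.*, vol. 334, 2015.

[15] S. Fehr and C. Schaffner, "Randomness extraction via δ-biased masking in the presence of a quantum attacker," in *Proc. TCC*, 2008.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997, Section IV.2.

[17] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[18] R. L. Frank and E. H. Lieb, "Monotonicity of a relative Rényi entropy," *J. Math. Phys.*, vol. 54, 2013.
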